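# Performance Limits of Moment-Based Covariance Matrix Estimates in Impulsive Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Gaussian noise, one sample average is enough to estimate a covariance matrix efficiently. In compound Gaussian noise, the natural texture-free average is inconsistent, and the iterative Fixed Point (FP) estimate is used instead. This paper asks how close to the FP one can come with a better choice of averages. It considers all consistent estimates that are differentiable functions of $d$ sample averages, the averaged functions being measurable, square integrable and fixed before the data are seen. The data are complex, of fixed dimension $m$. The loss is the largest ratio of asymptotic variances with respect to the FP, over covariance matrices of condition number at most $\kappa$.

For $m\ge4$, every such estimate loses a factor of order at least $\sqrt\kappa/(d^2\log^2\kappa)$. An explicit estimate with at most $4m^3$ averages, tuned to $\kappa$, loses $O(\sqrt\kappa\log\kappa)$. The exponent $1/2$ is therefore sharp. For $m=3$, the loss is of order at least $d^{-2}\log\kappa$, and its exact order is left open. For $m=2$, finitely many averages bring the loss arbitrarily close to 1, uniformly over all covariance matrices. The construction uses functions of Weierstrass type.

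**Index Terms**

SIRV, Fixed Point estimate, Normalized Sample Covariance Matrix, generalized moments, asymptotic efficiency, lower bounds, condition number.

## I. INTRODUCTION

Under the Gaussian model, covariance estimation reduces to accumulating the Sample Covariance Matrix (SCM). The samples need not be stored, a sliding window is updated by one addition and one subtraction, and sums formed at different sites can be merged. None of this costs any statistical efficiency.

Radar clutter and other impulsive noises are better described by Spherically Invariant Random Vectors (SIRV), in which a Gaussian vector is scaled by a random power called the texture [1]. The SCM may then be arbitrarily inaccurate. Pascal, Forster, Ovarlez and Larzabal [2] compared three texture-free substitutes. Two are sample averages: the Normalized Sample Covariance Matrix (NSCM), which is inconsistent, and the Theoretical Fixed Point (TFP), which involves the unknown matrix. They concluded in favour of the third, the FP estimate of Tyler [3], whose asymptotic variance is $(m+1)/m$ times the Gaussian one for every covariance matrix. The FP, however, is not computed from accumulated sums. This raises the question whether the NSCM is simply a poor choice of average.

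The closest earlier result is due to Magyar and Tyler [4]. For real data, they showed that the consistency-corrected NSCM is asymptotically dominated by the FP, and that its efficiency can tend to zero near singular matrices. The correction is studied further in [5]. Other works treat a fixed number of FP iterations [6], finite-sample guarantees for the FP [7], [8], and a high-dimensional regime in which the NSCM has the smaller Frobenius risk [9]. These works concern particular estimates and do not exclude a better average.

For general averages, the optimal way to combine a given list is classical [10]. Sufficiently many values of the empirical characteristic function are nearly efficient at a given parameter [11], but the appropriate frequencies depend on that parameter, as noted for the Cauchy family in [12, Remark 4.2]. Fixed averages are also the basis of compressive learning [13]. We know of no earlier efficiency bound for the SIRV model that covers every choice of averages.

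This paper proves such a bound for complex data, in the asymptotic regime of [2]. Consider consistent estimates that are differentiable functions of a fixed number of averages, all chosen in advance. For $m\ge4$, they need at least $\kappa^{1/2-o(1)}$ times as many data as the FP at some matrix of condition number at most $\kappa$. This exponent is attained with $4m^3$ averages. For $m=3$, the loss is still unbounded as $\kappa\to\infty$. For $m=2$, there is no such obstruction.

Two ideas are borrowed from other fields. The lower bound uses the classical smoothing effect of integration over hyperplanes [14], in a Gaussian form proved below. A similar effect underlies Lafforgue's strong property (T) for $SL_3$ [15]. The construction for $m=2$ superposes widely separated scales in one function, as in Assouad's embedding theorem [16].

Section II defines the estimates and their loss. Section III gives the lower bounds, and Section IV an estimate attaining the exponent. Section V treats $m=2$ and collects the results. The longer proofs are in the Appendices.

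## II. PROBLEM FORMULATION

The superscripts $H$ and $\top$ denote conjugate transposition and transposition. The Euclidean norm of a vector is $|\cdot|$, and the Frobenius norm of a matrix is $\|\cdot\|$. The letter $C$ denotes positive constants that depend only on $m$ and may change from line to line. Throughout, $\kappa\ge2$.

### A. Statistical Framework

The data $c_1,\dots,c_N$ are independent copies of $c=\sqrt\tau\,x$, where $x\sim\mathcal{CN}(0,M)$ has dimension $m\ge2$ and $\tau>0$ is independent of $x$. Let $\mathcal M$ be the set of positive definite Hermitian matrices of trace $m$. Let $\mathcal M_\kappa$ consist of those with condition number at most $\kappa$.

As in [2], an estimate $\widehat M$ is rescaled so that $\mathrm{Tr}(M^{-1}\widehat M)=m$. Its error is then

$$\Delta=\frac{m\,M^{-1/2}\widehat M M^{-1/2}}{\mathrm{Tr}(M^{-1}\widehat M)}-I .$$

For a traceless Hermitian matrix $D$, let $\sigma^2(D)$ be the variance of the Gaussian limit of $\sqrt N\,\mathrm{Tr}(D\Delta)$ as $N\to\infty$. The FP estimate solves

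$$\widehat M=\frac mN\sum_{k=1}^N\frac{c_kc_k^H}{c_k^H\widehat M^{-1}c_k},$$

and has $\sigma^2(D)=\frac{m+1}{m}\|D\|^2$ by [2, Theorem V.4]. The *loss* of an estimate is accordingly defined by

$$L(\widehat M,M)=\frac m{m+1}\ \max_{\mathrm{Tr}D=0,\ \|D\|=1}\sigma^2(D).$$

It is the factor by which $N$ must be multiplied to match the FP in every direction. The ratio of the total asymptotic variances lies between $L/(m^2-1)$ and $L$.

### B. Moment Estimates

Let $\phi:\mathbb C^m\setminus\{0\}\to\mathbb R^d$ be a Borel function with $E|\phi(c)|^2<\infty$, and put $\mu(M)=E[\phi(c)]$. The components of $\phi$ are called *features*. They are *texture-free* if $\phi(tc)=\phi(c)$ for all $t>0$. This is assumed everywhere except in Theorem III.2.

**Definition II.1.** A *moment estimate on $\mathcal M_\kappa$* with $d$ features is

$$\widehat M=h\Big(\frac1N\sum_{k=1}^N\phi(c_k)\Big),$$

where $h:\mathbb R^d\to\mathcal M$ is Borel, is differentiable at $\mu(M)$, and satisfies $h(\mu(M))=M$, for every $M$ in a neighbourhood of $\mathcal M_\kappa$ in $\mathcal M$. If this holds for every $M\in\mathcal M$, it is a moment estimate on $\mathcal M$.

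Such an estimate is consistent and asymptotically Gaussian. Both $\phi$ and $h$ may depend on $\kappa$, and $\phi$ need not be continuous.

**Remark II.1.** Some regularity of $h$ is needed for $d$ to be meaningful. If one feature takes rationally independent values on the cells of a partition, its exact sum encodes the whole histogram. Procedures that adapt their features to the data, by recursion or by a second pass, are outside the definition.

### C. Sensitivity of the Features

Let $V$ be the real span of the features and the constant 1. Choose $A$ with $AA^H$ proportional to $M$, and let $y\sim\mathcal{CN}(0,I)$. For any Hermitian $D$, put

$$r(f,D)=E\big[f(Ay)\,(y^HDy-\mathrm{Tr}D)\big],\qquad \|f\|_M^2=E\,f(Ay)^2,$$

$$\rho(D)=\sup\{|r(f,D)|:\ f\in V,\ \|f\|_M\le1\},\qquad \rho_*(M)=\min_{\mathrm{Tr}D=0,\ \|D\|=1}\rho(D).$$

Here $r(f,D)$ is the derivative at $s=0$ of the mean of $f$ under the covariance $A(I+sD)A^H$. Another choice of $A$ conjugates $D$ by a unitary matrix, so $\rho_*(M)$ does not depend on $A$. The Cauchy–Schwarz inequality gives $\rho_*\le1$.

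Since $|y|$ is independent of $y/|y|$, one has $r(f,D+tI)=r(f,D)$. For the same reason, when $D$ is traceless,

$$r(f,D)=E[f\,s_D],\qquad s_D=m\,\frac{y^HDy}{|y|^2},\qquad E\,s_D^2=\frac m{m+1}\|D\|^2. \tag{1}$$

The next lemma specializes the standard theory of moment estimation [10].

**Lemma II.1 (Loss and sensitivity)**

1. *Every moment estimate on $\mathcal M_\kappa$ satisfies $L(\widehat M,M)\ge\frac m{m+1}\rho_*(M)^{-2}$ for $M\in\mathcal M_\kappa$.*
2. *Suppose that $\phi$ is bounded and that $V$ contains the NSCM features, namely the real and imaginary parts of the entries of $cc^H/|c|^2$. Then some moment estimate on $\mathcal M$ with features $\phi$ attains equality at every $M$.*

*Proof:* See Appendix A. ∎

## III. LOWER BOUNDS

The main step is to show that any short list of features is almost insensitive to one parameter of some matrix in $\mathcal M_\kappa$.

**Proposition III.1 (Existence of an unfavourable matrix)**

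*For any $d$ square-integrable texture-free features, there is $M\in\mathcal M_\kappa$ such that*

$$\rho_*(M)\le\begin{cases}C\,d\,\kappa^{-1/4}\log\kappa,& m\ge4,\\ C\,d\,(\log\kappa)^{-1/2},& m=3.\end{cases}$$

*Proof:* See Appendices B and C. ∎

For $m\ge4$, the matrix found in the proof has eigenvalues of orders $1,\kappa^{-1/2},\dots,\kappa^{-1/2},\kappa^{-1}$. In projective coordinates, the data then concentrate on a small thin plate, which is positioned and tilted at random. Averaging along such a plate smooths the features, so that their means hardly depend on its thickness. Meanwhile, the heavy tails of the projective coordinates keep their variances large.

Lemma II.1 and Proposition III.1 give the first theorem at once.

**Theorem III.1 (Lower bound for texture-free features)**

*Every moment estimate on $\mathcal M_\kappa$ with $d$ texture-free features satisfies*

$$\sup_{M\in\mathcal M_\kappa}L(\widehat M,M)\ \ge\ \begin{cases}\dfrac{\sqrt\kappa}{C\,d^2\log^2\kappa},& m\ge4,\\[3mm] \dfrac{\log\kappa}{C\,d^2},& m=3.\end{cases} \tag{2}$$

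Features that use the amplitude of the data do not avoid this bound, even when the texture distribution is known.

**Theorem III.2 (Lower bound for arbitrary features)**

*Let $m\ge3$, and let $\log\tau$ have density proportional to $1/\cosh(t/\kappa)$. Then (2) holds for every moment estimate on $\mathcal M_\kappa$ in this SIRV model, whether or not its $d$ features are texture-free.*

*Proof:* Put $\theta=c/|c|$ and $t=\log|c|^2$. Let $p_M$ be the density of $\theta$, and let $q$ be the density of $\log\tau+\log|y|^2$. The joint density of $(\theta,t)$ is

$$p_M(\theta)\,q\big(t+a_M(\theta)\big),\qquad a_M(\theta)=\log(\theta^HM^{-1}\theta).$$

Convolution preserves a bound on the logarithmic derivative, so $|q'/q|\le1/\kappa$. On $\mathcal M_\kappa$, one also has $|a_M|\le\log\kappa$. The ratio of the joint density to $p_M(\theta)q(t)$ therefore lies in $[\kappa^{-1/\kappa},\kappa^{1/\kappa}]$.

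For a function $f$, write $\bar f(\theta)=\int f(e^{t/2}\theta)q(t)\,dt$. The features $\bar\phi$ are texture-free and square integrable, and they do not depend on $M$. Apply Proposition III.1 to them. This gives a matrix $M$ and a traceless unit direction $D$ for which their sensitivity $\bar\rho(D)$ obeys the stated bound.

Consider the path $M^{1/2}(I+sD)M^{1/2}$, rescaled to trace $m$. At $s=0$, the derivative of $a_M$ along it is at most 2 in modulus. The score of $(\theta,t)$ is thus $s_D+e$, with $|s_D|\le m$ and $|e|\le2/\kappa$.

The first paragraph of Appendix A provides $f\in V$ with $Ef^2=\sigma^2(D)$ and $E[f(s_D+e)]=1$. Replacing the joint density by $p_M(\theta)q(t)$ yields

$$1\le|E[\bar f s_D]|+C\,\frac{\log\kappa}{\kappa}\,\sigma(D)\le C\Big(\bar\rho(D)+\frac{\log\kappa}\kappa\Big)\sigma(D).$$

The term $\kappa^{-1}\log\kappa$ is absorbed in the bound of Proposition III.1, and (2) follows. ∎

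This texture is extremely impulsive and has no finite mean. It has no effect on the FP.

## IV. AN ESTIMATE ATTAINING THE EXPONENT

Put $\omega=\kappa^{1/4}$. For each $l=1,\dots,m$, let $z=(c^{(k)}/c^{(l)})_{k\ne l}\in\mathbb C^{m-1}$, where the $c^{(k)}$ are the coordinates of $c$. Consider all the products

$$\mathbf 1_{\{|z|\le m\kappa\}}\,\psi_1(z)\,\psi_2(z), \tag{3}$$

where

$$\psi_1\in\{1,\ \mathrm{Re}\,z_j,\ \mathrm{Im}\,z_j\},\qquad \psi_2\in\{1,\ \cos(\omega\,\mathrm{Re}\,z_k),\ \sin(\omega\,\mathrm{Re}\,z_k)\},\qquad 1\le j,k\le m-1.$$

Together with the NSCM features, these form $m(2m-1)^2+m^2\le4m^3$ bounded texture-free features.

**Theorem IV.1 (Upper bound)**

*Let $m\ge3$. There is a moment estimate on $\mathcal M$, based on the NSCM features and (3), such that*

$$\sup_{M\in\mathcal M_\kappa}L(\widehat M,M)\le C\sqrt\kappa\,\log\kappa .$$

*Proof:* See Appendix D. ∎

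**Remark IV.1.** The NSCM features alone incur a loss of at least $\kappa/(C\log^2\kappa)$, whatever correction $h$ is applied.

To see this, take $A=\mathrm{diag}(1,\kappa^{-1/2}I)$ and $D=\mathrm{diag}(1,0,\dots,0)$, and write $y=(y_0,U)$. Averaging $f\in V$ over unitary transformations of $U$ preserves $r(f,D)$ and does not increase $\|f\|_M$. It leaves an affine function of

$$t=\frac{|U|^2}{\kappa|y_0|^2+|U|^2}.$$

Since $\Pr(t\ge1/2)\ge1/(C\kappa)$ and $\Pr(t\le1/4)\ge1/C$, the variance of $t$ is at least $1/(C\kappa)$. On the other hand, $|r(t,D)|\le E[t(1+|y_0|^2)]\le C\kappa^{-1}\log\kappa$. Hence $\rho_*^2\le C\kappa^{-1}\log^2\kappa$.

## V. THE BIVARIATE CASE

### A. Results

When $m=2$, the projective coordinate has a single scale, and there are no thin plates. The conclusion of Section III is then reversed.

**Theorem V.1 (Uniform near-efficiency)**

*Let $m=2$ and $\gamma>0$. There is a moment estimate on $\mathcal M$, with finitely many bounded texture-free features, such that*

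$$\sup_{M\in\mathcal M}L(\widehat M,M)\le1+\gamma .$$

*Proof:* See Appendix E. ∎

Apart from the NSCM, the features are lacunary trigonometric series in $z=c^{(2)}/c^{(1)}$ and in $1/z$. Their irregularity is necessary.

**Theorem V.2 (Necessity of rough features)**

*Let $m=2$, and let $\phi$ be a function of $z=c^{(2)}/c^{(1)}$ that is real-differentiable at one point at least. Then every moment estimate on $\mathcal M$ with features $\phi$ has $\sup_{M\in\mathcal M}L(\widehat M,M)=\infty$.*

*Proof:* After a unitary change of coordinates, the point is $z=0$. Take $A=\mathrm{diag}(1,\varepsilon)$ with $\varepsilon\le1$, and $D=\mathrm{diag}(1,-1)$. The density of $z$ is

$$p_\varepsilon(z)=\frac{\varepsilon^2}{\pi(\varepsilon^2+|z|^2)^{2}}\ge\varepsilon^2p_1(z),$$

so $\|f\|_M\ge\varepsilon\|f\|_I$.

For $f\in V$, let $e$ be the remainder in its first-order Taylor expansion at 0. It is integrable against $p_1$. The score $s_D$ is bounded, centred and even in $z$, so $r(f,D)=E[e\,s_D]$.

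Given $\gamma>0$, choose $t$ such that $|e(z)|\le\gamma|z|$ for $|z|\le t$. For $|z|>t$, one has $p_\varepsilon\le(1+t^{-2})^2\varepsilon^2p_1$. Therefore $|r(f,D)|\le C\gamma\varepsilon+O(\varepsilon^2)$, which shows that $r(f,D)=o(\varepsilon)$. Applying this to a basis of $V$ that is orthonormal for $\|\cdot\|_I$ gives $\rho(D)\to0$ as $\varepsilon\to0$. Lemma II.1 concludes. ∎

### B. Synthesis

Table I concerns the best worst-case loss over $\mathcal M_\kappa$ among moment estimates with at most $d$ texture-free features.

**TABLE I. BEST ACHIEVABLE LOSS WITH RESPECT TO THE FP**

| Dimension | Lower bound | Upper bound | Features used for the upper bound |
|---|---|---|---|
| $m=2$ | $1$ | $1+\gamma$ | a number depending only on $\gamma$ |
| $m=3$ | $\log\kappa/(Cd^2)$ | $C\sqrt\kappa\log\kappa$ | at most $4m^3$ |
| $m\ge4$ | $\sqrt\kappa/(Cd^2\log^2\kappa)$ | $C\sqrt\kappa\log\kappa$ | at most $4m^3$ |

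The lower bound in the first line follows from (1) and Lemma II.1. For $m\ge4$, the best loss is $\kappa^{1/2+o(1)}$ whenever $4m^3\le d\le\kappa^{o(1)}$. A bounded loss requires a number of features of order at least $\kappa^{1/4}/\log\kappa$.

## VI. CONCLUSION

The preference for the FP in [2] was reached by comparison with two texture-free averages. For $m\ge3$, it extends to all moment estimates: no fixed number of averages keeps the loss bounded as the covariance matrix becomes ill-conditioned. For $m\ge4$, the loss of the corrected NSCM, which is at least of order $\kappa/\log^2\kappa$, can be reduced to $\kappa^{1/2+o(1)}$ and no further. For $m=2$, rough features remove almost all of the loss.

The exact order for $m=3$, the logarithmic factors for $m\ge4$ and the sharp dependence on $d$ are not determined here. All results take $N\to\infty$ first, and no claim is made about the sample size at which the constructed estimates reach their asymptotic variance.

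## APPENDIX A
## PROOF OF LEMMA II.1

*Part 1.* Take $A=M^{1/2}$ and $D$ traceless. Let $h'$ be the derivative of $h$ at $\mu(M)$. By the delta method, $\sigma^2(D)=Ef^2$, where

$$f(c)=\mathrm{Tr}\big(D\,M^{-1/2}\,h'[\phi(c)-\mu(M)]\,M^{-1/2}\big)\in V .$$

The rescaling in $\Delta$ does not contribute, because $\mathrm{Tr}D=0$. Let $M_s$ be $M^{1/2}(I+sD)M^{1/2}$, rescaled to trace $m$. Its derivative at $s=0$ is $M^{1/2}DM^{1/2}$ plus a multiple of $M$. Differentiating $h(\mu(M_s))=M_s$ shows that the mean of $f$ has derivative $\|D\|^2$ along this path.

For texture-free features, this says that $r(f,D)=\|D\|^2$. Hence $\sigma(D)\rho(D)\ge\|D\|^2$, which proves Part 1.

*Part 2.* We first check that $F(M)=E[xx^H/|x|^2]$ is a diffeomorphism from $\mathcal M$ onto an open set of trace-one Hermitian matrices. The real analogue of its injectivity is in [5].

The map $F$ commutes with unitary conjugation. Moreover, $F(\mathrm{diag}(e^{s_j}))=\mathrm{diag}(\nabla\Phi(s))$, where

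$$\Phi(s)=E\log\sum_je^{s_j}|y_j|^2 .$$

The function $\Phi$ is symmetric, and it is strictly convex modulo constant vectors. Thus $\nabla\Phi(s)$ determines $s$ up to a constant. Comparing $s$ with the vector obtained by exchanging two entries shows that the entries of $\nabla\Phi(s)$ have the same order and the same ties as those of $s$. So $F(M)$ determines both the eigenspaces and the normalized eigenvalues of $M$.

For a traceless $D\ne0$, the function $f(Ay)=y^HDy/|Ay|^2$ is a combination of NSCM features, and

$$r(f,D)=E\big[(y^HDy)^2/|Ay|^2\big]>0. \tag{4}$$

The derivative of $F$ is therefore injective. Source and target have the same dimension, which proves the claim.

Now discard redundant features, so that the covariance matrix $\Gamma(M)$ of $\phi$ is invertible. Let $J(M)$ be the derivative of $\mu$, which is injective by (4). The NSCM is an affine function of the averaged feature vector $w$. Applying $F^{-1}$ to its trace-one version gives a smooth map $M_0(w)$ with $M_0(\mu(M))=M$. Define

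$$h(w)=M_0+(J^\top\Gamma^{-1}J)^{-1}J^\top\Gamma^{-1}\big(w-\mu(M_0)\big),$$

with $J$ and $\Gamma$ evaluated at $M_0=M_0(w)$. Put $h=I$ wherever this expression is undefined or not positive definite.

Then $h(\mu(M))=M$, and $h'=(J^\top\Gamma^{-1}J)^{-1}J^\top\Gamma^{-1}$ at that point. The asymptotic covariance is $(J^\top\Gamma^{-1}J)^{-1}$. In the tangent coordinates $D$, the quadratic form of $J^\top\Gamma^{-1}J$ is $\rho(D)^2$. The largest asymptotic variance is thus $\rho_*^{-2}$. ∎

## APPENDIX B
## A SMOOTHING LEMMA

Let $n\ge1$ and $0<\eta\le1/2$, and put $\alpha=\sqrt{1-\eta^2}$. Let $U,\beta\in\mathbb C^n$ and $\beta_0,g\in\mathbb C$ be independent standard circular Gaussian variables. Set

$$T=\alpha\beta_0+\beta^\top U+\eta g,\qquad S=\sqrt{1+|U|^2}.$$

Given $U$, the variable $T$ is $\mathcal{CN}(0,S^2)$. The law $\mathsf G$ of $(U,T)$ therefore does not depend on $\eta$. For $F\in L^2(\mathsf G)$, define

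$$\mathcal R_\eta F=E\big[F(U,T)(|g|^2-1)\ \big|\ \beta_0,\beta\big].$$

**Lemma B.1**

1. *If $n\ge2$, then $E|\mathcal R_\eta F|^2\le C\eta^4\|F\|^2_{\mathsf G}$.*
2. *If $n=1$ and $\eta$ runs over a geometric sequence of ratio $1/2$ in $(0,1/2]$, then $\sum_\eta\eta^{-2}E|\mathcal R_\eta F|^2\le C\|F\|^2_{\mathsf G}$.*

*Here $C$ depends only on $n$.*

*Proof:* The complex Hermite polynomials [17], defined by

$$e^{sw+t\bar w-st}=\sum_{p,q\ge0}h_{pq}(w)\frac{s^pt^q}{\sqrt{p!\,q!}},$$

form an orthonormal basis for $\mathcal{CN}(0,1)$. The generating function gives two identities. First, for real $a,b$ with $a^2+b^2=1$,

$$E_g\big[h_{p+1,q+1}(a\zeta+bg)(|g|^2-1)\big]=\sqrt{(p+1)(q+1)}\;b^2a^{p+q}\,h_{pq}(\zeta), \tag{5}$$

and the corresponding expectation vanishes for $h_{p0}$ and $h_{0q}$. Second, if $\zeta,\zeta'$ are jointly circular standard Gaussian variables with $E[\zeta\bar\zeta'{}]=k$, then

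$$E\big[h_{pq}(\zeta)\overline{h_{p'q'}(\zeta')}\big]=k^p\bar k^q\,\mathbf 1_{\{(p,q)=(p',q')\}}. \tag{6}$$

Expand $F=\sum F_{pq}(U)h_{pq}(T/S)$, so that $\|F\|_{\mathsf G}^2=\sum E|F_{pq}|^2$. Let $\theta$ be the unit vector along $(\alpha,U)$, and let $\zeta=(\beta_0,\beta^\top)\theta$. Then $T/S=a\zeta+bg$, with $b=\eta/S$ and $a=\sqrt{1-b^2}$. The operator $\mathcal R_\eta$ is bounded on $L^2$, so (5) can be applied term by term:

$$\mathcal R_\eta F=\sum_{p,q}\sqrt{(p+1)(q+1)}\;E_U\big[G_{pq}(U)h_{pq}(\zeta)\big],\qquad G_{pq}=b^2a^{p+q}F_{p+1,q+1}.$$

By (6), these terms are orthogonal. Put $j=p+q$, and let $U'$ be an independent copy of $U$, with associated unit vector $\theta'$. Then

$$E\big|E_U[G_{pq}h_{pq}(\zeta)]\big|^2\le E\big[|G_{pq}(U)|\,|G_{pq}(U')|\,|\theta^H\theta'|^j\big]\le E|G_{pq}|^2\ \sup_{|e|=1}E|e^H\theta|^j .$$

The last step uses $2|G(U)||G(U')|\le|G(U)|^2+|G(U')|^2$.

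The line spanned by $\theta$ has affine coordinate $w=U/\alpha$, which is Gaussian, and $\alpha^2\in[3/4,1]$. A uniformly distributed line has a coordinate with density proportional to $(1+|w|^2)^{-n-1}$. The first density is at most $C$ times the second. For a uniform line, $|e^H\theta|^2$ has the $\mathrm{Beta}(1,n)$ distribution. The supremum above is therefore at most $C(1+j)^{-n}$.

Since $a^{2j}\le e^{-jb^2}$, it follows that

$$E|\mathcal R_\eta F|^2\le C\sum_{p,q}(1+j)^{2-n}\,E\Big[|F_{p+1,q+1}|^2\,\frac{\eta^4}{S^4}\,e^{-j\eta^2/S^2}\Big].$$

This proves Part 1. For Part 2, put $t_\eta=(1+j)\eta^2/S^2$. After division by $\eta^2$, the weight of $|F_{p+1,q+1}|^2$ is at most $Ct_\eta e^{-t_\eta}$. The numbers $t_\eta$ form a geometric sequence of ratio $1/4$, so the sum of these weights is bounded uniformly in $j$ and $U$. ∎

## APPENDIX C
## PROOF OF PROPOSITION III.1

Put $n=m-2$. Averaging $f(e^{i\vartheta}c)$ over $\vartheta$ preserves $r(f,D)$ and does not increase $\|f\|_M$. We may therefore assume that the elements of $V$ are functions of

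$$(u,v)=(c^{(2)},\dots,c^{(m)})/c^{(1)}\in\mathbb C^n\times\mathbb C .$$

Functions equal almost everywhere are identified, and $\dim V\le2d$. For a measure $\nu$, the norm of $L^2(\nu)$ is written $\|\cdot\|_\nu$.

**Step 1: a random covariance matrix.** Fix an integer $J\ge1$, and let

$$\varepsilon=2^{-J},\qquad K\in\{2,4,\dots,2^J\},\qquad\delta=\varepsilon/K .$$

Draw $u_0$ uniformly in the cube $[0,1)^{2n}\subset\mathbb C^n$. Independently, draw $(a,b)\in\mathbb C\times\mathbb C^n$ from $\mathcal{CN}(0,4m^2I)$. Put

$$v_0=a+b^\top u_0,\qquad \ell(u,v)=v-a-b^\top u .$$

For $y=(y_0,U,g)$, define

$$Ay=\big(y_0,\ \ u_0y_0+\varepsilon U,\ \ v_0y_0+\varepsilon b^\top U+\delta g\big),$$

and let $M\in\mathcal M$ be proportional to $AA^H$.

The event $\mathcal E=\{|a|^2+|b|^2\le1\}$ has probability at least $1/C$. On $\mathcal E$, the matrix $A$ is a bounded unit triangular matrix times $\mathrm{diag}(1,\varepsilon I,\delta)$. The condition number of $M$ is then at most $C_0\delta^{-2}\le C_016^J$, where $C_0$ depends only on $m$.

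Take $J$ to be the largest integer with $C_016^J\le\kappa$. If no such $J\ge1$ exists, the proposition follows from $\rho_*\le1$.

Let $D=\mathrm{diag}(0,\dots,0,1)$, and write $\rho_K=\rho(D)$. The traceless part of $D$ has norm at least $1/2$, so $\rho_*(M)\le2\rho_K$.

The variable $R=1/|y_0|$ has density $2R^{-3}e^{-1/R^2}$. By circular symmetry, $r(f,D)=E_R[r_R(f)]$, where

$$r_R(f)=E_{U,g}\big[f\big(u_0+\varepsilon RU,\ v_0+\varepsilon Rb^\top U+\delta Rg\big)(|g|^2-1)\big].$$

Put $Z_{K,R}=\sup\{|r_R(f)|:f\in V,\ \|f\|_M\le1\}$. Since $\Pr(R>K/2)\le4/K^2$, the Cauchy–Schwarz inequality gives

$$\rho_K\le\frac2K+E_R\big[Z_{K,R}\,\mathbf 1_{\{R\le K/2\}}\big]. \tag{7}$$

In Steps 2–4, the value $R\le K/2$ is fixed. Write

$$R_+=\max(R,1),\qquad R_-=\min(R,1),\qquad\eta=R_+/K\le1/2,\qquad \alpha=\sqrt{1-\eta^2}.$$

**Step 2: the tails control a larger plate.** Under $M$, the density of $(u,v)$ is

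$$\frac{(m-1)!}{\pi^{m-1}\varepsilon^{2n}\delta^2}\Big(1+\frac{|u-u_0|^2}{\varepsilon^2}+\frac{|\ell|^2}{\delta^2}\Big)^{-m}.$$

Let $u_1$ be the lower corner of the dyadic cube of side $K\varepsilon$ that contains $u_0$. Let $\nu$ be the law obtained by replacing $(u_0,\varepsilon,\delta)$ with $(u_1,K\varepsilon,\varepsilon)$ in this density. It depends on the random parameters only through $(u_1,a,b)$.

The prefactor for $M$ is $K^{2m-2}$ times the prefactor for $\nu$. Since $|u_0-u_1|\le CK\varepsilon$, the parenthesis for $M$ is at most $CK^2$ times the parenthesis for $\nu$. The density under $M$ is thus at least $1/(CK^2)$ times that of $\nu$, and

$$\|f\|_\nu\le CK\|f\|_M. \tag{8}$$

**Step 3: smoothing by the random tilt.** Given $u_0$, the vector $(v_0,b)$ is circular Gaussian. Its covariance matrix $\Sigma_0$ satisfies $\Sigma_0\succeq4I$, because $1+|u_0|\le m$. Let $\Omega=\mathrm{diag}(\varepsilon R_-\alpha,\ R_+^{-1}I)$, so that $\Omega\preceq I$. We can then realize

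$$v_0=v'+\varepsilon R_-\alpha\beta_0,\qquad b=b'+\beta/R_+ .$$

Here $(v',b')$ is $\mathcal{CN}(0,\Sigma_0-\Omega^2)$ given $u_0$, and $(\beta_0,\beta)$ is standard Gaussian and independent of $(u_0,v',b')$.

Consider the affine map

$$\Psi(U,T)=\big(u_0+\varepsilon RU,\ \ v'+\varepsilon R\,b'^\top U+\varepsilon R_-T\big),$$

and let $\lambda$ be the image of $\mathsf G$ under $\Psi$. The density of $\mathsf G$ is bounded and decays exponentially, so $V\subset L^2(\lambda)$. The identities $R/R_+=R_-$ and $\delta R=\varepsilon R_-\eta$ show that

$$r_R(f)=\mathcal R_\eta(f\circ\Psi).$$

Let $X_K=\sup\{|r_R(f)|:f\in V,\ \|f\|_\lambda\le1\}$. Then $X_K^2=\sum_i|r_R(f_i)|^2$, where $(f_i)$ is the basis of $V$ obtained by orthonormalizing a fixed basis in $L^2(\lambda)$. The functions $f_i\circ\Psi$ depend only on $(u_0,v',b',R,\varepsilon)$. Applying Lemma B.1 conditionally on $(u_0,v',b')$ gives

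$$E X_K^2\le Cd\,\eta^4\qquad(m\ge4). \tag{9}$$

For $m=3$, a sum over $K$ is needed, and the law of $(v',b')$ depends on $K$ through $\alpha$. However, $\frac34\Sigma_0\preceq\Sigma_0-\Omega^2\preceq\Sigma_0$. All these conditional laws are therefore bounded by $C$ times the single law $\mathcal{CN}(0,\Sigma_0)$. Integrating Part 2 of Lemma B.1 against that law gives

$$\sum_{K\ge2R}\frac{K^2}{R_+^2}\,EX_K^2\le Cd\qquad(m=3). \tag{10}$$

**Step 4: comparison of $\lambda$ and $\nu$.** We claim that, on $\mathcal E$,

$$E[\lambda\mid u_1,a,b]\le CR_-^{-2}\,\nu \tag{11}$$

as measures.

Draw $(U,T)$ from $\mathsf G$, independently of all the parameters, and let $(u,v)=\Psi(U,T)$. Introduce the rescaled coordinates

$$\tilde u=\frac{u-u_1}{K\varepsilon}=\frac{u_0-u_1}{K\varepsilon}+\frac RKU,\qquad \tilde\ell=\frac{\ell(u,v)}\varepsilon=R_-\big(T-\alpha\beta_0-\beta^\top U\big).$$

In these coordinates, $\nu$ has density proportional to $(1+|\tilde u|^2+|\tilde\ell|^2)^{-m}$. As before, let $S^2=1+|U|^2$.

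Given $(u_1,a,b,U)$, the vector $\tilde u$ is uniform on a unit cube contained in $\{|\tilde u|\le CS\}$. Its density is thus at most $CS^{2m}(1+|\tilde u|^2)^{-m}$.

Given $(u_0,a,b)$, the vector $(\beta_0,\beta)$ is circular Gaussian with covariance at most $I$. Its mean is $\Omega\Sigma_0^{-1}(v_0,b)$, which has norm at most $C$ on $\mathcal E$. Hence, given $(u_0,a,b,U)$, the variable $\tilde\ell/R_-$ is circular Gaussian, with variance in $[S^2,2S^2]$ and mean of modulus at most $CS$. Since $R_-\le1$, the conditional density of $\tilde\ell$ is at most $CR_-^{-2}S^{2m}(1+|\tilde\ell|^2)^{-m}$.

Multiplying the two bounds and averaging over $U$ proves (11), because $ES^{4m}\le C$.

Now let $Y=\sup\{\|f\|_\lambda:f\in V,\ \|f\|_\nu\le1\}$. Take an orthonormal basis $(f_i)$ of $V$ in $L^2(\nu)$, chosen as a function of $(u_1,a,b)$. Then $Y^2\le\sum_i\int f_i^2\,d\lambda$, and (11) gives

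$$E[Y^2\mathbf 1_{\mathcal E}]\le Cd\,R_-^{-2}.$$

By (8), $Z_{K,R}\le CKX_KY$. The Cauchy–Schwarz inequality then yields

$$E[Z_{K,R}\mathbf 1_{\mathcal E}]\le C\sqrt d\;\frac K{R_-}\,(EX_K^2)^{1/2}. \tag{12}$$

The left side involves only the law of $(u_0,a,b)$, which is the same for every $K$ and $R$.

**Step 5: conclusion.** For $m\ge4$, take $K=2^J$. Equations (7), (9) and (12) give

$$E[\rho_K\mathbf 1_{\mathcal E}]\le\frac2K+\frac{Cd}K\,E_R\Big[\frac{R_+^2}{R_-}\mathbf 1_{\{R\le K/2\}}\Big]\le\frac{Cd\log K}K .$$

Since $K$ is of order $\kappa^{1/4}$ and $\Pr(\mathcal E)\ge1/C$, some realization in $\mathcal E$ has the required property.

For $m=3$, sum (12) over the admissible values of $K$, of which there are at most $J$. By (7), (10) and the Cauchy–Schwarz inequality,

$$\sum_KE[\rho_K\mathbf 1_{\mathcal E}]\le2+Cd\sqrt J\;E_R[R_+/R_-]\le Cd\sqrt J .$$

One of the $J$ terms is at most $Cd/\sqrt J$. Since $J$ is of order $\log\kappa$, the proof is complete. ∎

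## APPENDIX D
## PROOF OF THEOREM IV.1

By Lemma II.1, it is enough to show that

$$\rho(D)^2\ge\frac1{C\sqrt\kappa\log\kappa}$$

for every $M\in\mathcal M_\kappa$ and every traceless $D$ with $\|D\|=1$.

Use the index $l$ for which $M_{ll}$ is largest, and list this coordinate first. With $y=(y_0,U)$ and $U\in\mathbb C^{m-1}$, one can take

$$Ay=(y_0,\ z_0y_0+BU),\qquad z=z_0+BW,\qquad W=U/y_0 .$$

The entries of $z_0$ have modulus at most 1. The matrix $BB^H$ is a Schur complement of $M/M_{ll}$, so its eigenvalues lie in $[1/\kappa,m]$. Choose $B$ so that $B^HB$ is diagonal, with its largest entry $\varepsilon^2$ first.

**Step 1: the NSCM features.** These bounds imply

$$C^{-1}\big(|y_0|^2+\varepsilon^2|U_1|^2+|y|^2/\kappa\big)\le|Ay|^2\le C|y|^2 .$$

For the function $f$ in (4), it follows that

$$r(f,D)\ge C^{-1}E\big[(y^HDy)^2/|y|^2\big]=\frac1{C(m+1)}.$$

Since $m\ge3$, the pair $(|y_0|^2,|U_1|^2)/|y|^2$ has a bounded density. Thus

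$$\|f\|_M^2\le C\int_0^1\!\!\int_0^1\frac{dt_0\,dt_1}{(t_0+\varepsilon^2t_1+1/\kappa)^2}\le C\varepsilon^{-2}\log\kappa .$$

Hence $\rho(D)^2\ge\varepsilon^2/(C\log\kappa)$. This settles the case $\varepsilon\omega\ge1$. As $\varepsilon^2\ge1/\kappa$, it also settles any bounded range of $\kappa$. From now on, $\varepsilon\omega<1$ and $\kappa$ is large.

**Step 2: truncation.** Subtract a multiple of $I$ from $D$ to bring it to the form

$$D=\begin{pmatrix}0&w^H\\ w&D'\end{pmatrix}.$$

This leaves $\rho(D)$ unchanged. Now $1\le\|D\|\le C$, so either $|w|\ge1/2$ or $\|D'\|\ge1/2$. The score is

$$2\,\mathrm{Re}(\bar y_0w^HU)+(U^HD'U-\mathrm{Tr}D').$$

Its first part is odd in $U$, and its second part is even.

Let $f_0$ be a function with $|f_0|\le C|W|$, and put $f=f_0\mathbf 1_{\{|z|\le m\kappa\}}$. Then

$$\|f\|_M^2\le C\log\kappa,\qquad|r(f,D)-r(f_0,D)|\le C/\kappa. \tag{13}$$

For the first bound, $|z|\le m\kappa$ implies $|W|\le C\kappa^{3/2}$, and $\Pr(|W|>t)\le m/t^2$. For the second, $|z|>m\kappa$ implies $|W|\ge\kappa$, and on that event the score is at most $C(1+|U|^2)$ in modulus. It remains to use $E[R\,\mathbf 1_{\{R\ge t\}}]\le2/t$, with $R=1/|y_0|$ and $t=\kappa/|U|$.

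**Step 3: the case $|w|\ge1/2$.** Take $f_0=\mathrm{Re}(w^HW)$. It is an affine function of $(\mathrm{Re}\,z,\mathrm{Im}\,z)$, so its truncation belongs to $V$. It is odd in $U$, and a direct computation gives $r(f_0,D)=|w|^2$. By (13), $\rho(D)^2\ge1/(C\log\kappa)$.

**Step 4: the case $\|D'\|\ge1/2$.** Put $\chi(s)=E\,e^{-sR^2/4}$. For $p\in\mathbb C^{m-1}\setminus\{0\}$, let $X=\mathrm{Re}(p^HW)$. Parity and the Gaussian characteristic function give

$$r(\cos X,D)=\chi'(|p|^2)\,p^HD'p .$$

Differentiate this identity with respect to $p$ along a unit vector $e$. This is allowed because $ER<\infty$. With $\chi'$ and $\chi''$ evaluated at $|p|^2$, the result is

$$-r\big(\mathrm{Re}(e^HW)\sin X,\ D\big)=2\chi'\,\mathrm{Re}(e^HD'p)+2\chi''\,\mathrm{Re}(e^Hp)\,p^HD'p .$$

The function

$$f_0=\mathrm{Re}(e^HW)\sin X+\frac{2\chi''\,\mathrm{Re}(e^Hp)}{\chi'}\,(\cos X-1)$$

therefore satisfies

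$$r(f_0,D)=-2\chi'(|p|^2)\,\mathrm{Re}(e^HD'p). \tag{14}$$

For $0<s\le1$, one has $-\chi'(s)\ge-\chi'(1)>0$. Since the density of $R$ is at most $2R^{-3}$, one also has $0<\chi''(s)\le1/(4s)$. Together with $|\cos X-1|\le|p||W|$, these show that $|f_0|\le C|W|$ whenever $|p|\le1$.

Because $\|D'B^H\|\ge\kappa^{-1/2}/2$, some coordinate vector $e_k$ satisfies $|D'B^He_k|\ge\kappa^{-1/2}/C$. Take

$$p=\omega B^He_k,\qquad e=D'p/|D'p| .$$

Then $|p|\le\omega\varepsilon<1$ and $X=\omega\,\mathrm{Re}(z_k-z_{0,k})$. The truncation of $f_0$ is thus a linear combination of the features (3). By (14), $r(f_0,D)\ge\kappa^{-1/4}/C$. For large $\kappa$, (13) now gives

$$\rho(D)\ge\frac{\kappa^{-1/4}}{C\sqrt{\log\kappa}},$$

as required. ∎

## APPENDIX E
## PROOF OF THEOREM V.1

Use the coordinates of Appendix D. For one of the two ratios $z=c^{(2)}/c^{(1)}$ and $z=c^{(1)}/c^{(2)}$, one has $z=z_0+\varepsilon W$ with $0<\varepsilon\le1$. The law of $W$ does not depend on $M$, and $\Pr(|W|>t)=(1+t^2)^{-1}$. All norms below are $L^2$ norms for this law.

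The scores $s_D$ form a fixed three-dimensional space of functions of $W$. By (1), for a traceless unit $D$,

$$\rho(D)^2=\tfrac23-\mathrm{dist}(s_D,V)^2 .$$

By Lemma II.1, it suffices to make these distances arbitrarily small, uniformly in $(z_0,\varepsilon)$, with finitely many bounded features that include those of the NSCM.

Write $e_\zeta(w)=\exp(i\,\mathrm{Re}(\bar\zeta w))$. By uniqueness of the Fourier transform, these functions span a dense subspace of $L^2$. Approximate a basis of the scores by finite combinations of them, and let $\mathcal Z$ be the finite set of nonzero frequencies that occur. It remains to approximate each $e_\zeta(W)$, $\zeta\in\mathcal Z$, in the complexification of $V$, uniformly in $(z_0,\varepsilon)$.

Let $t_0=\min_{\zeta\in\mathcal Z}|\zeta|$ and $Q\ge16$. Choose a finite subset $\Xi$ of the annulus $\{t_0\le|\xi|\le Qt_0\}$ that comes within $t_0/Q$ of every point of the annulus. Add to the NSCM features the real and imaginary parts of the bounded functions

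$$\psi_\xi(z)=\sum_{k\ge0}Q^{-k/2}\,e_{Q^k\xi}(z),\qquad\xi\in\Xi,$$

for both ratios $z$.

Fix $\zeta\in\mathcal Z$. Since $\varepsilon\le1$, there is an integer $j\ge0$ for which $\zeta/(\varepsilon Q^j)$ lies in the annulus. Hence there is $\xi\in\Xi$ such that $\zeta'=\varepsilon Q^j\xi$ satisfies $|\zeta'-\zeta|\le|\zeta|/Q$. Then

$$Q^{j/2}\big(\psi_\xi(z)-\psi_\xi(z_0)\big)=\sum_{k\ge-j}Q^{-k/2}\,\vartheta_k\,\big(e_{Q^k\zeta'}(W)-1\big), \tag{15}$$

where the $\vartheta_k$ are constants of modulus 1.

Because $|e^{it}-1|\le2|t|^{3/4}$ and $E|W|^{3/2}<\infty$, one has, for every frequency $\upsilon$,

$$\|e_\upsilon(W)-1\|\le\min\big(2,\ C|\upsilon|^{3/4}\big).$$

In (15), the terms with $k>0$ therefore have total norm $O(Q^{-1/2})$, and those with $k<0$ have total norm $O(Q^{-1/4})$. Moreover, $\|e_{\zeta'}(W)-e_\zeta(W)\|=O(Q^{-3/4})$. The implied constants depend only on $\mathcal Z$.

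The left side of (15) and the constants belong to the complexification of $V$. So $e_\zeta(W)$ lies within $O(Q^{-1/4})$ of that space, uniformly in $(z_0,\varepsilon)$. Taking $Q$ large enough completes the proof. ∎
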